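\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fC}{\mathfrak C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax strong error analysis for mini-batch gradient methods:\\ momentum, smoothness, and the batch size law}
\author{Claude}
\date{Autonomous unpublished manuscript}

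\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how the smallest mean square error that a stochastic gradient method can guarantee depends jointly on the number $n$ of steps and the mini-batch size $J$. The gradient noise has bounded variance, each sample is used once, and the dimension is unrestricted. For strongly convex objectives with Lipschitz gradient and condition number $\kappa$ we give an explicit formula which is correct up to a factor $46$ for all parameter values. A momentum method attains it with a delay of at most $\lceil17\sqrt\kappa\rceil$ steps. The formula can exceed the sum of the optimal deterministic and statistical errors by an unbounded factor. In contrast, if the gradient is H\"older smooth of some order $p>1$, then the minimax error is of order $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2n}+\frac1{Jn}$, even under one-point convexity with a growth bound. In both cases, as the target error tends to zero, the optimal number of steps is asymptotic to $\max\{D,D/p+S\}$, uniformly in $J$. Here $D$ and $S$ are the deterministic and the statistical step count, and $p=1$ in the Lipschitz case.
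\end{abstract}

\tableofcontents

\section{Introduction}

Large models are trained with mini-batch variants of stochastic gradient descent (SGD), and most of these variants use momentum. In the absence of noise the benefit of momentum is known exactly. For condition number $\kappa$, the heavy ball method converges locally at the rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ on twice continuously differentiable objectives \cite{Polyak}, and suitably tuned Adam and MUON optimizers share this rate \cite{DJR,BDDJ}. For strongly convex objectives whose gradient is only Lipschitz continuous, the best possible rate is $1-\kappa^{-1/2}$ \cite{TMM,ITEM,DT}.

Motivated by this acceleration, Gallon and Jentzen \cite{GJ} bounded the mean square error of momentum SGD under one-point convexity by
\begin{equation}\label{eq:GJ}
\fC\big(\exp(-\fC^{-1}n^{1-\lambda})+J^{-1}n^{-\lambda}\big),\qquad \lambda\in(0,1),
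\end{equation}
uniformly in the number $n$ of steps and the mini-batch size $J$. The first term shows no acceleration, and the second is larger than the statistical error $(Jn)^{-1}$. We ask for the best possible bound of this kind. Can a method have the optimal deterministic rate and the optimal statistical error at the same time? In other words, can the samples drawn on the way to the minimizer also be used to average out the noise? The answer turns out to depend on the smoothness of the objective.

\subsection{Main result: Minimax errors and optimal numbers of steps}

Throughout we fix $0<\mu<L$ and $R,\sigma,H>0$, and we write $\kappa=L/\mu$. A \emph{problem} consists of a dimension $\fd\in\N$, a function $f\in C^1(\R^\fd)$, a zero $\vartheta$ of $\nabla f$ with $\|\vartheta\|\le R$, a random variable $U$, and a measurable function $G$ such that for all $\theta\in\R^\fd$
\[
\E[G(\theta,U)]=\nabla f(\theta),\qquad \E\big[\|G(\theta,U)-\nabla f(\theta)\|^2\big]\le\sigma^2 .
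\]
Let $\cC_1$ be the class of problems for which $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. For real $p>1$ put $q=\lceil p\rceil-1$ and consider, for all $x,y,\theta\in\R^\fd$, the conditions
\begin{gather}
f\in C^{q+1}(\R^\fd),\qquad \|\nabla^{q+1}f(x)-\nabla^{q+1}f(y)\|\le H\|x-y\|^{p-q},\label{eq:holder}\\
\ip{\theta-\vartheta}{\nabla f(\theta)}\ge\max\{\mu\|\theta-\vartheta\|^2,\;L^{-1}\|\nabla f(\theta)\|^2\},\label{eq:onepoint}
\end{gather}
where derivatives carry the operator norm. Let $\cC_p$ consist of the problems in $\cC_1$ which satisfy \eqref{eq:holder}. Let $\cO_p$ consist of all problems, convex or not, which satisfy \eqref{eq:holder} and \eqref{eq:onepoint}. Then $\cC_p\subseteq\cO_p$. For $\mu=c$ and $L=1/c$, condition \eqref{eq:onepoint} is the one-point convexity and growth assumption of \cite{GJ}.

A \emph{method with mini-batch size $J$} selects points $\theta_{k,1},\dots,\theta_{k,J}$ in step $k$ and receives the answers $G(\theta_{k,j},U_{k,j})$, where the $U_{k,j}$ are independent copies of $U$. The points, and the output $\Theta$ after $n$ steps, are arbitrary measurable functions of the earlier answers and of an independent random seed. The method knows all parameters. For a class $\cP$ we set
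\[
\cE_{n,J}(\cP)=\sup_{\fd}\ \inf_{\text{methods}}\ \sup_{\substack{\text{problems in }\cP\\ \text{of dimension }\fd}}\E\big[\|\Theta-\vartheta\|^2\big],
\qquad
N_J(\varepsilon,\cP)=\min\{n:\cE_{n,J}(\cP)\le\varepsilon^2\}.
\]
Finally, let $\rho_1=1-\kappa^{-1/2}$, let $\rho_p=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ for $p>1$, and let
\begin{equation}\label{eq:DS}
\cR_{n,J}=\max_{m\in\{0,\dots,n\}}\Big(\frac{1}{R^2\rho_1^{2m}}+\frac{\mu^2J(n-m)}{\sigma^2}\Big)^{-1},
\qquad D=\frac{\log(R/\varepsilon)}{\log(1/\rho_p)},\qquad S=\frac{\sigma^2}{\mu^2J\varepsilon^2}.
\end{equation}

\begin{theorem}[Minimax strong errors]\label{thm:main}
Let either $p=1$ and $\cP=\cC_1$, or $p>1$ and $\cP\in\{\cC_p,\cO_p\}$.
\begin{enumerate}[label=(\roman*)]
\item If $p=1$, then for all $n\in\N_0$ and $J\in\N$
\[
\cR_{n,J}\le\cE_{n,J}(\cP)\le46\,\cR_{n,J}
\qquad\text{and}\qquad
\cE_{n+\lceil17\sqrt\kappa\rceil,J}(\cP)\le\cR_{n,J}.
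\]
\item If $p>1$, then there is $\fC>0$, depending only on $\mu,L,R,\sigma,H,p$, such that for all $n,J\in\N$
\[
\fC^{-1}\big(\rho_p^{2n}+(Jn)^{-1}\big)\le\cE_{n,J}(\cP)\le\fC\big(\rho_p^{2n}+(Jn)^{-1}\big).
\]
\item In both cases
\[
\lim_{\varepsilon\downarrow0}\ \sup_{J\in\N}\ \Big|\frac{N_J(\varepsilon,\cP)}{\max\{D,\;D/p+S\}}-1\Big|=0 .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:final}. We now describe its content in words.

Item (i) says that with a Lipschitz gradient a step serves only one of two purposes. It either contracts the error at the optimal rate or contributes its $J$ samples to the final average. As a result, the natural bound $\fC(\rho_1^{2n}+(Jn)^{-1})$ is false for every method, by a factor of order at least $n/\log n$ (Corollary~\ref{cor:gap}).

Item (ii) says that H\"older continuity of the Hessian removes this obstruction. Polyak's rate and the statistical rate then hold together, uniformly in $n$ and $J$, and convexity is not needed. For such objectives this is the optimal form of \eqref{eq:GJ}.

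Item (iii) quantifies the difference. In the worst case the first fraction $1/p$ of the $D$ contraction steps is statistically useless, while all later samples can be used at full efficiency. For $p=1$ we obtain $N_J\sim D+S$. This is the law ``minimal number of steps plus minimal number of samples divided by $J$'' which McCandlish et al.\ \cite{McC} proposed as an empirical model of large-batch training. For $p>1$ the curve has a corner at the critical batch size $J=\frac{p}{p-1}\frac{\sigma^2}{\mu^2\varepsilon^2D}$, and beyond it the curve is flat to leading order.

Our assumptions differ from those of \cite{GJ}. We require a gradient field with some smoothness and a variance bound at every point, whereas \cite{GJ} allows measurable fields and assumes a moment bound along the trajectory. The upper bounds are attained by modified momentum methods, not by the optimizer of \cite{GJ} itself. For $p\le2$ one point per step suffices, as in ordinary mini-batching. For $p>2$ we spread the mini-batch over $q+2$ points. The lower bounds use problems of large dimension.

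\subsection{Literature review}

On $\cC_1$ the optimal number of steps is known up to constant factors; see \cite{NY,GL,Aybat}, and see \cite{WS} for a related model with convex sample losses. In terms of the error, these constants appear in an exponent. To our knowledge, the minimax error on $\cC_1$ had therefore not been determined within any bounded factor uniformly in $n$ and $J$.

Without noise, the triple momentum method \cite{TMM} has rate $\rho_1$. The information-theoretic exact method (ITEM) of Taylor and Drori \cite{ITEM} matches the lower bound of Drori and Taylor \cite{DT} for deterministic methods exactly. These two papers are the closest predecessors of item (i). Under one-point conditions without smoothness, gradient descent cannot be accelerated \cite{GE}.

With noise, Van Scoy and Lessard \cite{VSL} study the trade-off between rate and stationary error for time-invariant methods. Grimmer and Shen \cite{GS} give an exact worst-case analysis of SGD step size schedules for smooth convex problems. Sharp statistical constants as $n\to\infty$ go back to \cite{PJ}; for non-asymptotic results see \cite{ROOT,JP,SDDG}. The effect of the batch size on particular momentum methods is analyzed in \cite{GD,MMNK}. We are not aware of an earlier result which shows that the deterministic and statistical costs add up, or which exhibits the fraction $1/p$.

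Several of our tools are borrowed. Our first method and its Lyapunov function extend ITEM. Our second method builds on gradient transport \cite{IGT,CM} and uses the median of means \cite{NY,HS}. The hard objectives adapt the chains of \cite{DT} and \cite{Nes}, with random hidden directions as in \cite{WS17} and a wall against distant queries in the spirit of \cite{Wall}. Lemma~\ref{lem:chain} rests on a spherical form of the van Trees inequality \cite{GLev}.

\subsection{Structure of this article}

Section~\ref{sec:upper} introduces two momentum methods and proves the upper bounds. Section~\ref{sec:lower} establishes an information inequality for arbitrary methods and applies it to hard objectives. Section~\ref{sec:final} combines the two.

\section{Mini-batch momentum methods: framework and upper bounds}\label{sec:upper}

Subsections~\ref{sec:frame}--\ref{sec:compare} treat the class $\cC_1$ by a Lyapunov argument. Subsection~\ref{sec:holder} treats $\cO_p$. We write $v=\sigma^2/(\mu^2J)$ throughout.

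\subsection{Framework for Lipschitz gradients}\label{sec:frame}

\begin{setting}\label{set}
Consider a problem in $\cC_1$. Let $a=v/R^2$ and $P_0=\max\{a,(a\sqrt\kappa)^{1/2}\}$. For $k\in\N_0$ let $\Delta_k$ be the largest $\Delta\in(0,1]$ with $\kappa\Delta^2\le(P_k+\Delta)^2-P_0^2$, and let
\[
P_{k+1}=P_k+\Delta_k,\qquad B_k=P_k^2-P_0^2,\qquad A_k=B_k+2P_k\Delta_k=B_{k+1}-\Delta_k^2 .
\]
Let $X_0=\Theta_0=0$ and
\begin{align*}
Y_k&=\frac{B_kX_k+2P_k\Delta_k\Theta_k}{A_k},&
\mathbf g_k&=\frac1{\mu J}\sum_{j=1}^JG(Y_k,U_{k+1,j}),\\
X_{k+1}&=Y_k-\frac{\Delta_k^2}{B_{k+1}}\mathbf g_k,&
\Theta_{k+1}&=\frac{P_k\Theta_k+\Delta_k(Y_k-\mathbf g_k)}{P_{k+1}}.
\end{align*}
\end{setting}

\begin{remark}[Explanation for Setting~\ref{set}]\label{rem:set}
The condition on $\Delta$ reads $(\kappa-1)\Delta^2\le2P_k\Delta+B_k$, so $(\Delta_k)$ is nondecreasing. As long as $\Delta_k<1$ we have $\Delta_k^2/B_{k+1}=1/\kappa$, and the method is ITEM. From then on $\Delta_k=1$, the step size $\Delta_k^2/B_{k+1}$ decreases, and all further vectors $Y_k-\mathbf g_k$ enter $\Theta$ with equal weight. The schedule does not depend on the final number of steps.
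\end{remark}

\subsection{Lyapunov recursion}

\begin{lemma}\label{lem:lyap}
Assume Setting~\ref{set}. Then for all $n\in\N_0$
\[
\E\big[\|\Theta_n-\vartheta\|^2\big]\le v\,\frac{P_n+7\sqrt\kappa}{P_n^2}.
\]
\end{lemma}

\begin{proof}
The recursions commute with translations, so we may assume $\vartheta=0$ and $\|\Theta_0\|\le R$. Let $\nu=\kappa-1$ and $F(y)=\mu^{-1}(f(y)-f(0))-\frac12\|y\|^2$. Then $F$ is convex, $\nabla F$ is $\nu$-Lipschitz, $F(0)=0$, and $\nabla F(0)=0$. For all $y,y'$ and $\eta\in[0,1/\nu]$ we have the standard inequality \cite[Theorem 2.1.5]{Nes}
\begin{equation}\label{eq:interp}
F(y)-F(y')\le\ip{\nabla F(y)}{y-y'}-\tfrac\eta2\|\nabla F(y)-\nabla F(y')\|^2 .
\end{equation}
Write $u_k=\nabla F(Y_k)$ and $\mathbf g_k=Y_k+u_k+\xi_k$. Given the earlier data, $\xi_k$ is centered and has second moment at most $v$. By induction all these variables are square integrable.

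Let $\eta_k=\Delta_k^2/A_k$ and $h_k=F(Y_k)-\frac{\eta_k}2\|u_k\|^2$. By Remark~\ref{rem:set} the sequence $(\eta_k)$ is nonincreasing and
\begin{equation}\label{eq:eta}
\nu\eta_k\le\kappa\Delta_k^2/B_{k+1}\le\min\{1,\;\kappa(P_{k+1}-P_0)^{-2}\}.
\end{equation}
Apply \eqref{eq:interp} to $(0,Y_k)$ and $(Y_k,0)$ with $\eta=\eta_k$, and to $(Y_k,Y_{k-1})$ with $\eta=\eta_{k-1}\ge\eta_k$. This gives $h_k\ge0$ and
\begin{align*}
h_k&\le\ip{u_k}{Y_k}-\eta_k\|u_k\|^2,\\
h_k-h_{k-1}&\le\ip{u_k}{Y_k-Y_{k-1}+\eta_{k-1}u_{k-1}}-\eta_k\|u_k\|^2 .
\end{align*}
We add these inequalities with the weights $A_k-A_{k-1}\ge0$ and $A_{k-1}$, where all quantities with index $-1$ are zero. Since $B_kX_k=A_{k-1}Y_{k-1}-\Delta_{k-1}^2(u_{k-1}+\xi_{k-1})$, the result is
\[
A_kh_k-A_{k-1}h_{k-1}\le2P_k\Delta_k\ip{u_k}{\Theta_k}-\Delta_k^2\|u_k\|^2-\Delta_{k-1}^2\ip{u_k}{\xi_{k-1}}.
\]
Moreover, $P_{k+1}\Theta_{k+1}=P_k\Theta_k-\Delta_k(u_k+\xi_k)$. Hence $V_k=\E[P_k^2\|\Theta_k\|^2+A_{k-1}h_{k-1}]$ satisfies
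\begin{equation}\label{eq:V}
V_{k+1}\le V_k+\Delta_k^2v-\Delta_{k-1}^2\E[\ip{u_k}{\xi_{k-1}}].
\end{equation}

It remains to bound the last term for $k\ge1$. We have $Y_k=\bar Y_k-b_k\xi_{k-1}$, where $\bar Y_k$ is determined by the data preceding $\xi_{k-1}$ and
\[
b_k=(\Delta_{k-1}^2+2\Delta_k\Delta_{k-1})/A_k\le3\eta_k .
\]
Therefore
\[
|\E[\ip{u_k}{\xi_{k-1}}]|=|\E[\ip{\nabla F(Y_k)-\nabla F(\bar Y_k)}{\xi_{k-1}}]|\le3\nu\eta_kv .
\]
We sum \eqref{eq:V} and use $\Delta_{k-1}^2\le\Delta_k^2\le\Delta_k$ and \eqref{eq:eta}. This yields
\[
V_n\le P_0^2R^2+v(P_n-P_0)+3v\int_0^\infty\min\{1,\kappa t^{-2}\}\,dt .
\]
The integral equals $2\sqrt\kappa$, and $P_0^2R^2=v\max\{a,\sqrt\kappa\}\le v(P_0+\sqrt\kappa)$.
\end{proof}

\subsection{Strong error bounds for Lipschitz gradients}\label{sec:compare}

\begin{prop}\label{prop:up1}
Assume Setting~\ref{set} and let $n\in\N_0$. Then $\E[\|\Theta_n-\vartheta\|^2]\le46\,\cR_{n,J}$. Moreover, $\E[\|\Theta_n-\vartheta\|^2]\le\cR_{l,J}$ for every $l\in\N_0$ with $l\le n-17\sqrt\kappa$.
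\end{prop}

\begin{proof}
Write $s=\sqrt\kappa$ and $\rho=\rho_1\le e^{-1/s}$, and let
\[
\Phi(P)=\frac{P^2}{P+7s},\qquad \pi_l=\frac v{\cR_{l,J}}=\min_{0\le j\le l}(a\rho^{-2j}+l-j).
\]
By Lemma~\ref{lem:lyap} it suffices to show $\pi_n\le46\,\Phi(P_n)$ and $\pi_l\le\Phi(P_n)$. The function $\Phi$ is increasing, $\Phi(P)\ge P-7s$, and $\Phi(P)\ge P/8$ for $P\ge s$.

Let $m$ be the number of $k<n$ with $\Delta_k<1$. Then $P_n=P_m+n-m$ and $B_m\le s^2$. If $m<n$, then $B_{m+1}\ge s^2$ and hence $P_n\ge s$.

Write $P_k=P_0\cosh\phi_k$ with $\phi_k\ge0$. For $k<m$ and $\psi=\phi_{k+1}-\phi_k$ we have
\[
\frac{\sinh\phi_{k+1}}s=\frac{\Delta_k}{P_0}
=\sinh\phi_{k+1}\sinh\psi-\cosh\phi_{k+1}(\cosh\psi-1)
\le(1-e^{-\psi})\sinh\phi_{k+1}.
\]
Thus $e^{-\psi}\le\rho$, and consequently
\begin{equation}\label{eq:growth}
P_0\rho^{-m}\le P_0e^{\phi_m}=P_m+\sqrt{B_m}\le2P_m .
\end{equation}

Suppose first that $a>s$. Then $P_0=a$, and \eqref{eq:growth} gives $\rho^{-m}\le1+\sqrt2$, so that $m\le s$. Hence $P_n\ge\max\{s,a+n-s\}$. It follows that $\pi_n\le a+n\le2P_n\le16\,\Phi(P_n)$ and $\pi_l\le a+l\le P_n-7s\le\Phi(P_n)$.

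Now suppose that $a\le s$. Then $P_0^2=as$ and $P_m^2\le2s^2$, so \eqref{eq:growth} gives
\[
a\rho^{-2m}\le4P_m^2/s\le\min\{34\,\Phi(P_m),\;4\sqrt2\,P_m,\;8s\}.
\]
If $m=n$, then $\pi_n\le34\,\Phi(P_n)$. If $m<n$, then $\pi_n\le4\sqrt2\,P_n\le46\,\Phi(P_n)$. This proves the first claim. If $m\ge l+2s$, then $\pi_l\le a\rho^{-2l}\le34e^{-4}\Phi(P_m)\le\Phi(P_n)$. Otherwise the choice $j=\min\{m,l\}$ gives
\[
\pi_l\le8s+(l-m)_+\le10s+l-m\le n-m-7s\le\Phi(P_n).\qedhere
\]
\end{proof}

\subsection{Strong error bounds under one-point convexity}\label{sec:holder}

For $p>1$ we run the heavy ball method with Polyak's parameters and never decrease its learning rate. Once the error is slightly below $\varepsilon^{1/p}$, an old gradient can be transported to the current iterate with bias $o(\varepsilon)$. From then on we feed the method the running average of the transported gradients.

\begin{prop}\label{prop:upp}
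Let $p>1$ and let $\delta>0$ satisfy $(1+\delta)^2<\min\{p,2\}$. There exist $C,\varepsilon_0>0$ such that for all $\varepsilon\in(0,\varepsilon_0]$ and $J\in\N$
\[
N_J(\varepsilon,\cO_p)\le\max\{D,\;(1+\delta)^2(D/p+S)\}+C .
\]
\end{prop}

\begin{proof}
Write $g=\nabla f$, $\rho=\rho_p$, $p'=\min\{p,2\}$, and $\tau=\sigma/\sqrt J=\mu\varepsilon\sqrt S$. Constants $c,C>0$ depend only on $\mu,L,R,\sigma,H,p,\delta$ and may change from line to line. The number $\varepsilon$ is sufficiently small, and $\|\cdot\|_2$ is the $L^2$-norm of a random vector.

\emph{Step 1: Small mini-batches.} By \eqref{eq:onepoint}, an SGD step with learning rate $\gamma\le1/L$ turns a bound $r$ on the mean square error into the bound $(1-2\gamma\mu+\gamma^2\mu L)r+\gamma^2\mu^2v$. For $\gamma=r/(\mu(\kappa r+v))$ this equals $r-r^2/(\kappa r+v)$. Such a step increases the convex decreasing function $r\mapsto\kappa\log(1/r)+v/r$ by at least one. Hence $N_J(\varepsilon,\cO_p)\le2\kappa\log(R/\varepsilon)+S+1$, which suffices if $S\ge D^2$.

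From now on let $S<D^2$. Then $\tau\le\mu D\varepsilon$, and $J\to\infty$ as $\varepsilon\to0$. Put
\[
\omega=\varepsilon^{(1+\delta)/p},\qquad \bar\rho=\rho^{1/(1+\delta)},\qquad K_1=\Big\lceil\frac{\log\omega}{\log\bar\rho}\Big\rceil=\frac{(1+\delta)^2D}p+O(1),
\]
\[
K=\big\lceil\max\{D+C_1,\;K_1+(1+\delta)^2S\}\big\rceil,\qquad K_2=K-K_1,
\]
with a constant $C_1$ chosen at the end. Then $K=O(D^2)$, $K_2\to\infty$, and $\bar\rho^{p'}<\rho$. We construct a method with $K+O(1)$ steps.

The symbol $\mathfrak n$ stands for any quantity of size $O(\varepsilon^{1+c})$. The quantities $\omega^p$, $\tau^2/\omega$, and $\omega^{p'-1}\tau$ are of this kind, and so are their products with fixed powers of $K$.

\emph{Step 2: Bounded gradient estimates.} In each step we estimate $g$ at one main point and at most $q+1$ auxiliary points. At each point $x$ we form a sample mean and, from separate samples, a pilot estimate. The main sample mean uses $\lceil J/(1+\delta)\rceil$ samples. Each other mean and each pilot uses at least $cJ$ samples.

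To form a pilot, split its samples evenly into $l$ groups. Select a group mean which is within $2\omega/3$ of more than half of the group means, or select $0$ if there is none. If more than half of the group means are within $\omega/3$ of $g(x)$, then the pilot is within $\omega$ of $g(x)$. By Chebyshev's inequality this fails with probability at most $2^l(Cl\tau^2/\omega^2)^{l/2}$, which is $O(\varepsilon^3)$ for a large constant $l$.

We will project the final output onto the ball of radius $R$ about $0$. In the analysis we may therefore replace every pilot at distance more than $\omega$ from $g(x)$ by $g(x)$. This changes the mean square error by $O(K\varepsilon^3)=o(\varepsilon^2)$.

Let $\hat g(x)$ be the projection of the sample mean onto the ball of radius $2\omega$ about the pilot. Let $\xi^\circ$ be the error of the sample mean and let $\xi=\hat g(x)-g(x)$. Then $\|\xi\|\le\min\{3\omega,\|\xi^\circ\|\}$, and $\xi=\xi^\circ$ whenever $\|\xi^\circ\|\le\omega$. Hence the conditional mean of $\xi$ given the earlier steps has norm at most $C\tau^2/\omega=\mathfrak n$. Its conditional second moment is at most $(1+\delta)\tau^2$ at the main point and at most $C\tau^2$ elsewhere.

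\emph{Step 3: The method.} By \eqref{eq:onepoint}, the map $x\mapsto x-\hat g(x)/L$ turns an error $r$ into at most $(1-1/\kappa)^{1/2}r+3\omega/L$. A constant number of such steps thus produces a point $x_0$ with $\|x_0-\vartheta\|\le r_*$, where $r_*$ is a small constant fixed in Step 4.

Let $x_{-1}=x_0$, $\gamma=4/(\sqrt L+\sqrt\mu)^2$, and $j_k=\max\{1,k-K_1+1\}$. For $k=0,\dots,K-1$ let
\begin{equation}\label{eq:HB}
\mathbf m_k=\Big(1-\frac1{j_k}\Big)(\mathbf m_{k-1}+\mathbf t_k)+\frac{\hat g(x_k)}{j_k},\qquad
x_{k+1}=x_k-\gamma\mathbf m_k+\rho^2(x_k-x_{k-1}).
\end{equation}
The transport term is
\[
\mathbf t_k=\sum_{i=0}^q\big(\mathsf L_i(K^{-2})-\mathsf L_i(0)\big)\,\hat g\big(x_{k-1}+iK^2(x_k-x_{k-1})\big),
\]
where $\mathsf L_0,\dots,\mathsf L_q$ are the Lagrange polynomials for the nodes $0,\dots,q$. The output is the projection of $\hat x=(x_K-\rho^2x_{K-2})/(1-\rho^2)$.

The coefficients in $\mathbf t_k$ are $O(K^{-2})$, and interpolation is exact for polynomials of degree $q$. Taylor's formula and \eqref{eq:holder} therefore give $\mathbf t_k=g(x_k)-g(x_{k-1})+\xi_k'+b_k$ with
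\[
\|\xi'_k\|\le C\omega K^{-2},\qquad\|\xi_k'\|_2\le C\tau K^{-2},\qquad\|b_k\|\le C(K^2\|x_k-x_{k-1}\|)^p .
\]
Let $\xi_k=\hat g(x_k)-g(x_k)$ and $\zeta_k=\mathbf m_k-g(x_k)$. Then $\zeta_k=\xi_k$ for $k\le K_1$, and
\begin{equation}\label{eq:zeta}
\zeta_k=\frac1{j_k}\sum_{i=K_1}^k\big[\xi_i+(j_i-1)(\xi_i'+b_i)\big]\qquad\text{for }k\ge K_1 .
\end{equation}

\emph{Step 4: Pathwise bounds.} By \eqref{eq:onepoint}, the symmetric matrix $A=\nabla^2f(\vartheta)$ has spectrum in $[\mu,L]$. Moreover,
\begin{equation}\label{eq:lin}
\|g(\vartheta+e)-Ae\|\le C\|e\|^{p'}\qquad\text{for }\|e\|\le1 .
\end{equation}
For $q=1$ this follows from \eqref{eq:holder}. For $q\ge2$ and a unit vector $u$, the Taylor polynomial of degree $q$ of $t\mapsto g(\vartheta+tu)$ is bounded by $L+H$ on $[-1,1]$. Its coefficients are thus bounded by $C$, and \eqref{eq:lin} follows again.

Let $e_k=x_k-\vartheta$, $w_k=g(x_k)-Ae_k$, and $Z=((1+\rho^2)I-\gamma A)/(2\rho)$. Since $\gamma\mu=(1-\rho)^2$ and $\gamma L=(1+\rho)^2$, we have $\|Z\|\le1$. Let $\mathsf U_j$ be the $j$-th Chebyshev polynomial of the second kind evaluated at $Z$, and set $\mathsf U_j=0$ for $j<0$. Then $\|\mathsf U_j\|\le j+1$ and $\|\mathsf U_j-\mathsf U_{j-2}\|\le2$ for $j\ge0$. The recursion $e_{k+1}=2\rho Ze_k-\rho^2e_{k-1}-\gamma(\zeta_k+w_k)$ has the solution
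\begin{equation}\label{eq:voc}
e_k=\rho^k(\mathsf U_k-\rho\,\mathsf U_{k-1})e_0-\gamma\sum_{j=0}^{k-1}\rho^j\mathsf U_j(\zeta_{k-1-j}+w_{k-1-j}).
\end{equation}
Its linear part acts on $(e_k,e_{k-1})$ by an operator $M$ with $\|M^k\|\le C(k+1)\rho^k$. Fix $\hat\rho\in(\rho,\bar\rho)$. Then $M$ contracts by the factor $\hat\rho$ in the norm $\sup_k\hat\rho^{-k}\|M^k\cdot\|$, which is uniformly equivalent to the Euclidean norm. By \eqref{eq:lin}, the noise-free recursion contracts by the factor $\bar\rho$ on a ball of constant radius in this norm. Choose $r_*$ so that $(e_0,e_0)$ lies in that ball. If $\|\zeta_i\|\le4\omega$ for all $i<k$, then the state stays in the ball and
\begin{equation}\label{eq:path}
\|e_k\|+\|e_{k-1}\|\le C\bar\rho^k+C\sum_{i<k}\bar\rho^{k-i}\|\zeta_i\| .
\end{equation}
For $k\ge K_1$ the right side is at most $C\omega$. Then $\|b_k\|\le\mathfrak n$, and \eqref{eq:zeta} gives $\|\zeta_k\|\le3\omega+C\omega/K+\mathfrak n\le4\omega$. By induction these bounds hold throughout.

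\emph{Step 5: The mean square error.} Split $\xi_i$ in \eqref{eq:zeta} into its conditional mean and a martingale difference. This gives
\begin{equation}\label{eq:zetaL2}
\|\zeta_k\|_2\le\tau\sqrt{(1+\delta)/j_k}+C\tau/K+\mathfrak n .
\end{equation}
The identity $\zeta_k-\zeta_{k-1}=(\xi_k-\zeta_{k-1})/j_k+(1-1/j_k)(\xi_k'+b_k)$ then shows $\|\zeta_k-\zeta_{k-1}\|_2\le C\tau/j_k+\mathfrak n$. Set $\zeta_i=0$ for $i<0$. Summing increments if $j\le K_2/2$, and using \eqref{eq:zetaL2} otherwise, we obtain
\begin{equation}\label{eq:slow}
\|\zeta_{K-1-j}-\zeta_{K-1}\|_2\le Cj\tau/K_2+\mathfrak n\qquad\text{for all }j\ge0 .
\end{equation}
The sum in \eqref{eq:path} is at most $C\omega$ pathwise and at most $C\tau+\mathfrak n$ in $L^2$. Hence \eqref{eq:lin} yields $\|w_k\|_2\le C\bar\rho^{p'k}+\mathfrak n$.

Let $W_j=\gamma\rho^j(\mathsf U_j-\mathsf U_{j-2})/(1-\rho^2)$. Then $\|W_j\|\le C\rho^j$ and
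\[
\sum_{j\ge0}W_j=\gamma\sum_{j\ge0}\rho^j\mathsf U_j=\gamma\big((1+\rho^2)I-2\rho Z\big)^{-1}=A^{-1}.
\]
By \eqref{eq:voc},
\[
\hat x-\vartheta=O(\rho^K)-\sum_{j=0}^{K-1}W_j(\zeta_{K-1-j}+w_{K-1-j}).
\]
Since $\bar\rho^{p'}<\rho$, the terms containing $w$ contribute at most $C\rho^K+\mathfrak n$ in $L^2$. By \eqref{eq:slow}, the sum of the terms containing $\zeta$ differs from $A^{-1}\zeta_{K-1}$ by at most $C\tau/K_2+\mathfrak n$ in $L^2$. With \eqref{eq:zetaL2} and $K_2\ge(1+\delta)^2S$ we conclude that
\[
\|\hat x-\vartheta\|_2\le C\rho^K+\frac\tau\mu\sqrt{\frac{1+\delta}{K_2}}+\frac{C\tau}{K_2}+\mathfrak n
\le\varepsilon\Big(C\rho^{C_1}+\frac1{\sqrt{1+\delta}}+o(1)\Big).
\]
The constant in front of $\rho^{C_1}$ does not depend on $C_1$. For large $C_1$ and small $\varepsilon$ the bracket is therefore at most a constant smaller than one.
\end{proof}

\begin{remark}[One point per step]
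For $p\le2$ the first formula in \eqref{eq:HB} can be replaced by the implicit gradient transport of \cite{IGT},
\[
j_k\mathbf m_k=(j_k-1)\mathbf m_{k-1}+\hat g\big(x_{k-1}+j_k(x_k-x_{k-1})\big).
\]
The gradient at this point equals $j_kg(x_k)-(j_k-1)g(x_{k-1})+O((j_k\|x_k-x_{k-1}\|)^p)$, without error term if $j_k=1$. So \eqref{eq:zeta} holds with $\xi_i'=0$, and the rest of the proof is unchanged.
\end{remark}

\section{Lower bounds for arbitrary methods}\label{sec:lower}

Our hard objectives hide a chain of $m+1$ random directions, of which a method can discover one per step. The last direction can only be learned by averaging, and the averaging cannot begin before step $m+1$. Subsection~\ref{sec:info} makes this precise. Subsections~\ref{sec:hard1} and~\ref{sec:hardp} construct the objectives.

\subsection{An information inequality for chains}\label{sec:info}

For $m\in\N_0$ and $d\ge3$ write $\R^{(m+1)d}=E_1\oplus\dots\oplus E_{m+1}$ with orthogonal blocks of dimension $d$. Let $w=(w_1,\dots,w_{m+1})$ consist of unit vectors $w_j\in E_j$, and let $t_j=t_j(y)=\ip y{w_j}$.

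\begin{lemma}\label{lem:chain}
Let $m\in\N_0$ and $a,b,B,C_0>0$. Suppose that for all $d$ and $w$ we have a function $f_w$ with $L$-Lipschitz gradient and the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\nabla f_w$ has a zero $\vartheta_w$ with $\|\vartheta_w\|\le R$ whose $E_{m+1}$-component is $aw_{m+1}$.
\item $f_{Ow}(Oy)=f_w(y)$ for every rotation $O$ of a single block.
\item For $\|y\|>B$ the vector $\nabla f_w(y)$ does not depend on $w$.
\item For $\|y\|\le B$ there are scalars $\beta_j$ with $\nabla f_w(y)=\beta_0y+\sum_{j=1}^{m+1}\beta_jw_j$ and
\[
|\beta_{m+1}|\le b,\qquad|\beta_j|\le C_0\max_{i\ge j-1}|t_i|\quad\text{for }j\ge2 .
\]
\end{enumerate}
Let $\cP$ contain all problems given by $f_w$, $\vartheta_w$, and $G(\theta,U)=\nabla f_w(\theta)+U$, where $U$ is centered Gaussian with $\E[\|U\|^2]=\sigma^2$. Then for all $n\in\N_0$ and $J\in\N$
\[
\cE_{n,J}(\cP)\ge\frac{a^2}{1+b^2J(n-m)_+/\sigma^2}.
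\]
\end{lemma}

\begin{proof}
Fix $\sigma_1,\dots,\sigma_{m+1}>0$ with $\sum_j\sigma_j^2=\sigma^2$. Let $U$ have the block diagonal covariance $\Gamma$ which equals $(\sigma_j^2/d)I$ on $E_j$. Draw the $w_j$ independently and uniformly from the unit spheres. For each $d$ fix a method with finite mean square error. Asymptotic notation refers to $d\to\infty$.

Consider the density of the answers of the first $k$ steps, given $w$ and the seed. Let $\Sigma_{j,k}$ be the spherical gradient of its logarithm with respect to $w_j$, and let $I_{j,k}=\E[\|\Sigma_{j,k}\|^2]$. In this gradient the answers and the seed, and hence the query points, are held fixed.

\emph{Step 1: Information per query.} Fix $y$ with $\|y\|\le B$. By (b) we have $\nabla f_{Ow}(y)=O\nabla f_w(O^\top y)$. Using plane rotations we see that $w_j\mapsto\nabla f_w(y)$ is Lipschitz with constant $L(2B+R)$. If $O$ is a rotation of $E_j$ which fixes $y$, then (d) gives
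\[
\nabla f_{Ow}(y)-\nabla f_w(y)=\beta_j(Ow_j-w_j).
\]
So for almost every $w_j$ the derivative $M$ of this map acts as multiplication by $\beta_j$ on the tangent vectors orthogonal to $y$. These form a subspace of codimension at most one in the tangent space. Consequently
\[
\operatorname{tr}(M^\top\Gamma^{-1}M)\le d^2\beta_j^2/\sigma_j^2+O(d).
\]
For $\|y\|>B$ we have $M=0$ by (c). The exceptional values of $w_j$ have probability zero, because the answers have a density. The vector $\Sigma_{j,k}$ is the sum of the terms $M^\top\Gamma^{-1}U$ over all queries, and given $w$ these terms are martingale differences. Hence
\begin{equation}\label{eq:fisher}
I_{j,k}\le\frac{d^2}{\sigma_j^2}\sum_y\E\big[\beta_j^2\,\mathbf 1_{\{\|y\|\le B\}}\big]+O(d),
\end{equation}
where $y$ runs through the $kJ$ queries of the first $k$ steps.

\emph{Step 2: Integration by parts.} Let $z\in E_j$ be a square integrable function of the seed and of the answers of the first $k$ steps. Put $z^\perp=z-\ip z{w_j}w_j$. The spherical Laplacians of $\ip z{w_j}$ and $\ip z{w_j}^2$ are $-(d-1)\ip z{w_j}$ and $2\|z\|^2-2d\ip z{w_j}^2$. The density is Lipschitz in $w_j$, so integration by parts on the sphere gives
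\begin{align}
(d-1)\,\E[\ip z{w_j}]&=\E[\ip{z^\perp}{\Sigma_{j,k}}],\label{eq:ibp1}\\
d\,\E[\ip z{w_j}^2]&=\E[\|z\|^2]+\E[\ip z{w_j}\ip{z^\perp}{\Sigma_{j,k}}]\le B^2\big(1+I_{j,k}^{1/2}\big),\label{eq:ibp2}
\end{align}
where \eqref{eq:ibp2} assumes $\|z\|\le B$.

\emph{Step 3: One direction per step.} We claim that $I_{j,k}=o(d^2)$ whenever $k<j$. This is trivial for $k=0$. Suppose that it holds for $k-1$, and let $y$ be a query of step $k$. For $i\ge k$, apply \eqref{eq:ibp2} to the $E_i$-component of $y\mathbf 1_{\{\|y\|\le B\}}$ and the first $k-1$ steps. It shows that $\E[t_i(y)^2\mathbf 1_{\{\|y\|\le B\}}]\to0$. By (d) we get $\E[\beta_j^2\mathbf 1_{\{\|y\|\le B\}}]\to0$ for all $j>k$. The same holds for the earlier queries, so \eqref{eq:fisher} proves the claim. Using $|\beta_{m+1}|\le b$ in the steps after step $m$, we obtain
\begin{equation}\label{eq:iota}
\iota:=\frac{I_{m+1,n}}{(d-1)^2}\le\frac{b^2J(n-m)_+}{\sigma_{m+1}^2}+o(1).
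\end{equation}

\emph{Step 4: The last direction.} Let $az$ be the $E_{m+1}$-component of the output. By \eqref{eq:ibp1} and the Cauchy--Schwarz inequality,
\[
1=\E[1-\ip z{w_{m+1}}]+\frac{\E[\ip{z^\perp}{\Sigma_{m+1,n}}]}{d-1}
\le(1+\iota)^{1/2}\,\E\big[\|z-w_{m+1}\|^2\big]^{1/2}.
\]
By (a), the mean square error averaged over $w$ is at least $a^2/(1+\iota)$. Now use \eqref{eq:iota}, let $d\to\infty$, and then let $\sigma_{m+1}\to\sigma$.
\end{proof}

\subsection{Hard objectives with Lipschitz gradients}\label{sec:hard1}

\begin{prop}\label{prop:low1}
For all $m,n\in\N_0$ and $J\in\N$
\[
\cE_{n,J}(\cC_1)\ge\big(R^{-2}\rho_1^{-2m}+\mu^2J(n-m)_+/\sigma^2\big)^{-1}.
\]
\end{prop}

\begin{proof}
Let $\nu=\kappa-1$, $\chi=(\kappa-\sqrt\kappa)/\nu$, and $r_k=R^2\rho_1^{2k-2}$. Put $a_k=(r_k-r_{k+1})^{1/2}$ for $k\le m$ and $a_{m+1}=r_{m+1}^{1/2}$. Define
\[
o_k=\sum_{i<k}a_iw_i+\sqrt\kappa\,a_kw_k\quad(1\le k\le m),\qquad o_{m+1}=\vartheta=\sum_{i\le m+1}a_iw_i .
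\]
Then $\|\vartheta\|=R$, and $\|o_k\|\le\Lambda/2$ for $\Lambda=2\sqrt\kappa R$. Let $\delta=\chi r_{m+1}/(m+1)$ and $c_k=\chi(r_k-r_{m+1})+(m+1-k)\delta$. These numbers satisfy
\begin{equation}\label{eq:heights}
0\le c_k\le\chi r_k,\qquad c_k-c_j\ge\chi a_k^2+\delta\quad\text{for }k<j\le m+1 .
\end{equation}
Let $\ell_k(x)=c_k-\ip{o_k}x$ for $k\ge1$, and let $\ell_0(x)=\Lambda(\|x\|-2\kappa R/\nu)$. With $h_k=\max\{\ell_0,\dots,\ell_k\}$ define
\[
f_w(y)=\frac\mu2\|y\|^2+\mu\min_x\Big(h_{m+1}(x)+\frac\nu2\|x-y\|^2\Big).
\]
The minimum is a Moreau envelope. Hence $f_w$ is $\mu$-strongly convex, and $\nabla f_w(y)=\mu(y+\nu(y-x))$ is $L$-Lipschitz. Here the minimizer $x$ is characterized by $\nu(y-x)\in\partial h_{m+1}(x)$. We check the hypotheses of Lemma~\ref{lem:chain} with $a=R\rho_1^m$ and $b=\mu a$. Property (b) is clear.

For (a) consider $x^*=\kappa\vartheta/\nu$. For $1\le k\le m$ we have
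\[
\ip{o_k-\vartheta}{x^*}=\frac\kappa\nu\big(\sqrt\kappa(1-\rho_1^2)-1\big)r_k=\chi r_k\ge c_k,
\]
so $\ell_{m+1}(x^*)\ge\ell_k(x^*)$. Also $\ell_{m+1}(x^*)=-\kappa R^2/\nu\ge\ell_0(x^*)$. Thus $\nu(\vartheta-x^*)=-\vartheta$ belongs to $\partial h_{m+1}(x^*)$, and $\nabla f_w(\vartheta)=0$.

For (c) note that $\|x-y\|\le\Lambda/\nu$. If $\|y\|$ exceeds a constant $B$ independent of $d$ and $w$, then only $\ell_0$ is active at $x$, and $\nabla f_w(y)=\mu(y+\Lambda y/\|y\|)$.

For (d) we write out the optimality condition, noting that $\ell_0$ is inactive at the origin. There are $\alpha\in(0,1]$ and weights $\lambda_i\ge0$, supported on the active indices and with sum at most one, such that
\begin{equation}\label{eq:prox}
x=\alpha\Big(y+\frac1\nu\sum_{i\ge1}\lambda_io_i\Big).
\end{equation}
We may therefore take $\beta_j=-\mu\alpha\sum_{i\ge j}\lambda_i\ip{o_i}{w_j}$. In particular $|\beta_j|\le\mu\Lambda$ and $|\beta_{m+1}|\le\mu a$.

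Let $1\le k\le m$, and let $x'$ be the minimizer obtained with $h_k$ in place of $h_{m+1}$. It satisfies \eqref{eq:prox} with weights supported on $i\le k$. For $j>k$ the vector $o_k-o_j$ lies in the span of $w_k,\dots,w_{m+1}$. It is thus orthogonal to $o_i$ for $i<k$, and $\ip{o_k-o_j}{o_k}=\nu\chi a_k^2$. With \eqref{eq:heights} we obtain
\[
\ell_j(x')-\ell_k(x')\le-\delta+|\ip{o_k-o_j}y|\le-\delta+\Lambda\sqrt{m+1}\,\max_{i\ge k}|t_i| .
\]
Suppose that the right side is negative. Then $h_{m+1}(x')=h_k(x')$, and $h_{m+1}\ge h_k$ implies $x=x'$. No index $j>k$ is active at this point, so $\beta_{k+1}=0$. Hence (d) holds with $C_0=\mu\Lambda^2\sqrt{m+1}/\delta$.
\end{proof}

\subsection{Hard objectives with higher smoothness}\label{sec:hardp}

For $p>1$ we use a quadratic chain. A displacement of the minimizer by $a$ can be hidden in a perturbation of width about $a^{1/p}$. This is the origin of the fraction $1/p$.

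\begin{prop}\label{prop:lowp}
Let $p>1$ and $\mu<\mu'<L'<L$. Put $\varrho=\frac{\sqrt{L'}-\sqrt{\mu'}}{\sqrt{L'}+\sqrt{\mu'}}$ and $a_i=\frac R2\sqrt{1-\varrho^2}\,\varrho^{i-1}$. There exists $c>0$ such that for all $n\in\N_0$, $m,J\in\N$, and $a\in(0,c\,a_m^p]$
\begin{equation}\label{eq:lowp}
\cE_{n,J}(\cC_p)\ge a_{n+1}^2
\qquad\text{and}\qquad
\cE_{n,J}(\cC_p)\ge\big(a^{-2}+(\mu')^2J(n-m)_+/\sigma^2\big)^{-1}.
\end{equation}
\end{prop}

\begin{proof}
For $l\in\N$ let
\[
Q_l(t)=\frac{(\sqrt{L'}+\sqrt{\mu'})^2}8\Big[(t_1-a_1)^2+\sum_{i=2}^l(t_i-\varrho\,t_{i-1})^2\Big]-\frac{\mu'}2\sum_{i=1}^lt_i^2 .
\]
The linear map $t\mapsto(t_1,t_2-\varrho t_1,\dots,t_l-\varrho t_{l-1})$ on $\R^l$ has singular values in $[1-\varrho,1+\varrho]$. Hence $0\preceq\nabla^2Q_l\preceq(L'-\mu')I$. The function $\frac{\mu'}2\|y\|^2+Q_l(t(y))$ is minimized at $\sum_{i\le l}a_iw_i$, a vector of norm at most $R/2$.

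Fix smooth compactly supported functions $\varphi,\chi$ on $\R$ as follows. We require $|\varphi'|\le1$ and $\varphi(x)=x$ on $[-1,1]$. We require $0\le\chi\le1$, $\chi=1$ near $1$, and $\chi=0$ outside $[\frac12,2]$. Put
\[
Z(t)=-\mu'a\,a_m\,\varphi(t_{m+1}/a_m)\,\chi(t_m/a_m).
\]
Then $\|\nabla^iZ\|_\infty\le C_i\,a\,a_m^{1-i}$, with constants $C_i$ independent of $a$, $m$, and $d$.

For the first bound in \eqref{eq:lowp} we use $n+1$ blocks, take $Q=Q_{n+1}$, and replace $Z$ by $0$. For the second we use $m+1$ blocks and take $Q=Q_m$. In both cases let
\[
f_w(y)=\frac{\mu'}2\|y\|^2+\psi(y)\,(Q+Z)(t(y)),\qquad\psi(y)=\psi_0\Big(\frac{\log\|y\|}{\log B}\Big),\quad\psi(0)=1 .
\]
Here $\psi_0\colon\R\to[0,1]$ is smooth, equals $1$ on $(-\infty,\frac12]$, and vanishes on $[1,\infty)$.

For $i\ge1$ and large $B$, the derivative $\nabla^i\psi$ is supported in $\{\|y\|\ge\sqrt B\}$ and has norm $O(\|y\|^{-i}/\log B)$. By the product rule, for each $i\ge2$ the differences
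\[
\nabla^i(\psi Q)-\psi\nabla^iQ\qquad\text{and}\qquad\nabla^i(\psi Z)-\psi\nabla^iZ
\]
tend to zero as $B\to\infty$, uniformly in $y$, $w$, and $d$. For a smooth function $F$, the H\"older constant in \eqref{eq:holder} is at most
\[
(2\|\nabla^{q+1}F\|_\infty)^{q+1-p}\,\|\nabla^{q+2}F\|_\infty^{p-q}.
\]
For $F=\psi Q$ this tends to zero. For $F=\psi Z$ it is at most $Ca\,a_m^{-p}+o(1)\le Cc+o(1)$. Moreover, $a/a_m\le cR^{p-1}$, and hence $\|\nabla^2Z\|_\infty\le C_2cR^{p-1}$. Choose $c$ small, independently of $a$ and $m$, and then $B$ large. Then $a\le a_m$, the Hessians of $f_w$ have spectrum in $[\mu,L]$, and \eqref{eq:holder} holds.

We check the hypotheses of Lemma~\ref{lem:chain}. For $\sqrt B>R$ the gradient vanishes at $\sum_{i\le n+1}a_iw_i$ in the first case and at $\sum_{i\le m}a_iw_i+aw_{m+1}$ in the second. This gives (a), and (b) and (c) are clear. In (d) take $\beta_j=\psi\,\partial_j(Q+Z)$. For $j\ge2$ the derivative $\partial_jQ$ is a linear combination of $t_{j-1},t_j,t_{j+1}$. The derivative $\partial_jZ$ is bounded and vanishes unless $t_m\ge a_m/2$. Hence (d) holds with some $b$ and $C_0$ independent of $d$. In the second case $|\beta_{m+1}|\le\mu'a$, so we may take $b=\mu'a$. Lemma~\ref{lem:chain} now gives both bounds.
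\end{proof}

\section{Minimax errors and numbers of steps}\label{sec:final}

We now combine the upper and lower bounds. We use that $\cE_{n,J}(\cP)$ is nonincreasing in $n$, nondecreasing in $\cP$, and at most $R^2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (i) follows from Propositions~\ref{prop:up1} and~\ref{prop:low1}.

We turn to item (ii). Letting $\mu'\downarrow\mu$ and $L'\uparrow L$ in the first bound of \eqref{eq:lowp} gives
\begin{equation}\label{eq:cheb}
\cE_{n,J}(\cC_p)\ge\tfrac14R^2(1-\rho_p^2)\rho_p^{2n}.
\end{equation}
The second bound, with $m=1$ and fixed $\mu',L',a$, shows that $\cE_{n,J}(\cC_p)$ is at least a constant multiple of $(Jn)^{-1}$. This proves the lower estimate.

For the upper estimate fix $\delta$, $C$, and $\varepsilon_0$ as in Proposition~\ref{prop:upp}. Put $\varepsilon^2=C'(\rho_p^{2n}+v/n)$ with a large constant $C'$. Then $D\le n-C$ and $S\le n/C'$, and we may assume that $(1+\delta)^2(1/p+1/C')<1$. If $\varepsilon\le\varepsilon_0$ and $n$ exceeds a suitable constant, Proposition~\ref{prop:upp} gives $N_J(\varepsilon,\cO_p)\le n$, that is, $\cE_{n,J}(\cO_p)\le\varepsilon^2$. In the remaining cases $\varepsilon$ is bounded away from zero, and the bound $R^2$ suffices.

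Next we prove item (iii) for $p=1$. If $n\ge D+S$, then each $m\le n$ satisfies $m\ge D$ or $n-m\ge S$, so $\cR_{n,J}\le\varepsilon^2$. Item (i) thus gives
\[
N_J(\varepsilon,\cC_1)\le D+S+17\sqrt\kappa+2 .
\]
For $D\ge1$, Proposition~\ref{prop:low1} with $m=\lfloor D-\sqrt D\rfloor$ gives
\[
N_J(\varepsilon,\cC_1)\ge D-\sqrt D-1+\big(1-\rho_1^{2\sqrt D}\big)S .
\]
Since $D\to\infty$ as $\varepsilon\downarrow0$, the claim follows.

Finally let $p>1$. The upper bound in item (iii) is Proposition~\ref{prop:upp} with $\delta\downarrow0$. By \eqref{eq:cheb} we have $N_J(\varepsilon,\cC_p)\ge D-O(1)$. Fix $\delta\in(0,1)$. In Proposition~\ref{prop:lowp} take $a=\varepsilon/\sqrt\delta$ and the largest $m$ with $a\le c\,a_m^p$. For small $\varepsilon$ we obtain
\[
N_J(\varepsilon,\cC_p)\ge m+(1-\delta)\Big(\frac\mu{\mu'}\Big)^2S,\qquad m=\frac{\log\rho_p}{\log\varrho}\cdot\frac Dp+O(1),
\]
uniformly in $J$. Let $\varepsilon\downarrow0$, and then let $\delta\downarrow0$, $\mu'\downarrow\mu$, and $L'\uparrow L$.
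\end{proof}

\begin{cor}[Failure of item (ii) for $p=1$]\label{cor:gap}
There exist $c>0$ and $J_n\in\N$ such that for all sufficiently large $n$
\[
\cE_{n,J_n}(\cC_1)\ge\frac{c\,n}{\log n}\Big(R^2\rho_1^{2n}+\frac{\sigma^2}{\mu^2J_nn}\Big).
\]
\end{cor}

\begin{proof}
Let $j=\lceil\log n/(2\log(1/\rho_1))\rceil$, $m=n-j$, and $J_n=\lceil\sigma^2/(\mu^2R^2\rho_1^{2m})\rceil$. For large $n$ the number $v=\sigma^2/(\mu^2J_n)$ satisfies $v\le R^2\rho_1^{2m}\le2v$. The bracket is then at most $3v/n$, whereas Proposition~\ref{prop:low1} gives $\cE_{n,J_n}(\cC_1)\ge v/(1+j)$.
\end{proof}

\end{document}
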